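# Maximin Weights for Uncalibrated Proxies and the Worth of a Positive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deutsch and Katsevich (2025) test for a mean shift in a latent subset of observations by weighting each observation with a noisy proxy for its membership. The ideal weights are the calibrated proxies, but the calibration is unknown. We ask how much of the ideal Pitman efficiency can be guaranteed when the proxies are trusted only to order the observations, and how much a positive control adds. If the latent subset has prevalence at least $p$ and there is no control, the best guarantee is exactly $\{\frac12\log(1/p)+2\sqrt p/(1+\sqrt p)\}^{-1}$, and explicit rank weights attain it. At $p=0.1$ this is 61%, against at most 10% for the tests previously proposed for this model. With a control of squared signal-to-noise ratio $s$, and as $p\to0$, the best guarantee is asymptotic to $\kappa s/\log(1/p)$ for $1\ll s\ll\log(1/p)$, where $\kappa\approx3.088$. It tends to one if and only if $s\gg\log(1/p)$. For $\sqrt{\log(1/p)}\ll s\ll\log(1/p)$, our weights also attain the maximin power over all tests. Every test we propose has exact finite-sample level.

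## 1. Introduction

### 1.1. Problem setup

In a single-cell CRISPR screen, a perturbation takes effect in only some of the cells that receive it. A score computed from gene expression may rank the cells sensibly while giving a poor idea of the probability that any one of them was affected. We study what this missing calibration costs.

We use the model of Deutsch and Katsevich (2025), including its positive control $Y'$:
$$
Z_i\overset{\rm i.i.d.}\sim \mathrm{Ber}(\varphi);\quad Y_i\mid Z_i\sim N(\mu Z_i,1);\quad Y_i'\mid Z_i\sim N(\mu' Z_i,1);\quad \gamma_i\mid Z_i\sim F_{Z_i}. \tag{1}
$$
The $Z_i$ are latent, and all observed variables are independent given them. We test $\mu=0$ against $\mu>0$ at level $\alpha<1/2$.

Let $F$ be the marginal distribution function of the proxy, assumed continuous. Put $R_i=1-F(\gamma_i)$ and $\pi(u)=\mathbb P[Z_i=1\mid R_i=u]$. Our assumptions are
$$
\pi\text{ is nonincreasing};\qquad \varphi\ge p\ \text{ for a known }p\in(0,1). \tag{2}
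$$
The first says that the proxy has a monotone likelihood ratio. It allows both useless and perfect proxies. Norms and inner products of functions are those of $L^2[0,1]$.

We take $\mu'\ge0$ and measure the strength of the control by
$$s=n\mu'^2\|\pi\|^2,$$
which is held fixed as $n\to\infty$. The case $s=0$ amounts to having no control.

A *weighting rule* produces a unit vector $\boldsymbol w\in\mathbb R^n$ from $(\boldsymbol Y',\boldsymbol\gamma)$ and rejects when $\sum_i w_iY_i>z_{1-\alpha}$. Its level is exactly $\alpha$, even if (2) fails, and its power is $\mathbb E\,\Phi(\mu\sum_i w_iZ_i-z_{1-\alpha})$. The oracle uses $w_i\propto\pi(R_i)$. We define the efficiency of a rule, and the best guaranteed efficiency, by
$$
\mathrm{eff}=\liminf_{n\to\infty}\frac{(\mathbb E\sum_i w_iZ_i)_+^2}{n\|\pi\|^2},\qquad 
\mathcal E(p,s)=\sup_{\text{rules}}\ \inf_{(\varphi,F_0,F_1)\text{ satisfying (2)}}\mathrm{eff}. \tag{3}
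$$
Thus eff is the squared slope of the power curve at the null, relative to the oracle. It is the usual Pitman efficiency whenever $\sum_i w_iZ_i/\sqrt n$ has a positive constant limit. For $w_i\propto\gamma_i$ it equals $\psi^2\varphi^2/\|\pi\|^2$, where $\psi^2$ is the efficiency relative to the unweighted test computed by Deutsch and Katsevich.

Restricting to weighting rules loses nothing under this criterion. Any test $\phi$ of level $\alpha$ given $(\boldsymbol Y',\boldsymbol\gamma)$ has slope $\mathbb E\sum_i v_iZ_i$, where $\boldsymbol v=\mathbb E_{\mu=0}[\phi\boldsymbol Y\mid \boldsymbol Y',\boldsymbol\gamma]$. By the Neyman–Pearson lemma, $\boldsymbol v/\Phi'(z_{1-\alpha})$ has length at most one, and our upper bounds cover such vectors.

We ask two questions. (1) What is the best guaranteed efficiency without a positive control, and which weights attain it? (2) How strong must a control be to recover the rest?

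### 1.2. Related work

Deutsch and Katsevich (2025) compare the unweighted test with the weights $\gamma_i$, refine those weights by EM, and use a control to choose between weighting and not weighting. The optimality of calibrated weights is known from the noncompliance literature (Joffe and Brensinger, 2003), where such weights are also estimated nonparametrically (Coussens and Spiess, 2021). Our scaling of $\mu'$ is the weak-instrument scaling of Staiger and Stock (1997).

The maximin criterion and its duality argument go back to Abelson and Tukey (1963) and Gastwirth (1966). Abelson and Tukey solved the case of a simple order. Our problem also has the constraints $\pi\le1$ and $\int\pi\ge p$, which change the extreme rays and the solution.

For a single Gaussian vector, Wei et al. (2019) found the testing radius of the monotone cone up to constants, and Abdalla et al. (2026) give bounds for general sets of directions. Those results do not involve a second sample sharing the unknown direction. We borrow exponential averaging over change points from Andrews and Ploberger (1994), the logarithmic time scale from Darling and Erdős (1956), and sparse priors with optimized amplitude from Ingster and Suslina (2003).

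## 2. Choosing the weights without a positive control

Write $Y_{[i]},Y'_{[i]},Z_{[i]}$ for the variables of the observation with the $i$th largest proxy. A function $w$ on $[0,1]$ defines rank weights through $w_{[i]}\propto\int_{(i-1)/n}^{i/n}w$. Let $w_p=W'$, where
$$
W(u)=\begin{cases}\dfrac{\sqrt{(1-u)\{p^2+(1-2p)u\}}+u-p}{1-p},&0\le u\le p,\\[2mm] \sqrt u,&p\le u\le1.\end{cases} \tag{4}
$$
Proofs of all results are in Appendix A.

**Proposition 1.** *For every $p\in(0,1)$,*
$$
\mathcal E(p,0)=\frac1{C(p)},\qquad C(p)=\frac12\log\frac1p+\frac{2\sqrt p}{1+\sqrt p}.
$$
*The rank weights $w_p$ attain this value. Up to a positive factor, no other function in $L^2[0,1]$ does.*

So $C(p)$ times the oracle's sample size suffices for every proxy satisfying (2). By comparison, the unweighted test has worst-case efficiency $p$.

The other tests of Deutsch and Katsevich guarantee no more than $p$, whatever the strength of the control. To see this, take $\pi=\mathbf 1_{[0,p]}$ and confine $\gamma$ to a shrinking interval around $1/2$. Their weighted test then approaches the unweighted one, their EM test is locally equivalent to it by their Proposition 4, and their adaptive tests select among these.

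The first branch of (4) protects against proxies that identify a few affected cells with certainty and say nothing about the rest. It cannot be replaced by a flat cap. If $w$ equals $p^{-1/2}$ on $[0,p]$ and the Abelson–Tukey shape $1/(2\sqrt u)$ afterwards, then a proxy identifying a fraction $p^{3/2}$ of the cells reduces its efficiency to $O(\sqrt p)$.

Nor can monotonicity be weakened to stochastic ordering of $F_0$ and $F_1$. Let $\pi_m$ indicate the first fraction $p$ of each of $m$ equal subintervals. These proxies are stochastically ordered, $\|\pi_m\|^2=p$, and $\pi_m\to p$ weakly. Hence no fixed weight function guarantees more than $p$ over that larger class.

## 3. Learning the weights from a positive control

The loss in Proposition 1 grows as $p$ decreases, so a control matters most for small $p$. We now let $p\to0$, after $n\to\infty$, and allow $s$ to depend on $p$.

### 3.1. The efficiency gained from a weak control

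Let $x_*\approx1.594$ minimize the strictly convex function $(e^x-1)/x^2$ on $(0,\infty)$. Define
$$
\kappa=\frac{2(e^{x_*}-1)}{x_*^2}\approx3.088,\qquad K(s,k)=\frac{k^2(e^{s/k}-1)}{s},\qquad K(0,k)=k .
$$

To construct the weights, put $L=2\log(1/p)$, and for $t\ge0$ let
$$
\chi_t=e^{t/2}\mathbf 1_{[0,e^{-t}]},\qquad V(t)=\frac{e^{t/2}}{\sqrt n}\sum_{i\le ne^{-t}}Y'_{[i]} .
$$
Here $\chi_t$ selects the top fraction $e^{-t}$ of cells, and $V(t)$ is the control's $z$-score among them. We average these selections, favoring those that the control supports:
$$
\hat w=\int_{[0,L]}\Psi(V(t))\,\chi_t\,\tau(dt),\qquad \Psi(x)=\omega\big(e^{bx-b^2/2}\big),\qquad b=\sqrt{\min(s,x_*)}. \tag{5}
$$
The measure $\tau$ is Lebesgue measure plus atoms of mass 6 at $0$ and $L$. The function $\omega$ tempers large values: $\omega(y)=y$ for $y\le T$ and $\omega(y)=T+T\log(y/T)$ for $y>T$. Any $T\to\infty$ with $T^2(1+s)=o(L)$ will do.

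**Proposition 2.** *If $p\to0$ and $s=o(\log(1/p))$, then*
$$
(2-o(1))\min_{k\in[1,\infty)}K(s,k)\ \le\ \mathcal E(p,s)\log\frac1p\ \le\ (2+o(1))\min_{k\in\{1,2,\dots\}}K(s,k),
$$
*and the weights (5) achieve the lower bound. In particular,*
$$
\mathcal E(p,s)\sim\frac{2(e^s-1)}{s\log(1/p)}\ \ \text{ if }0<s\le x_*,\qquad\quad 
\mathcal E(p,s)\sim\frac{\kappa s}{\log(1/p)}\ \ \text{ if }s\to\infty .
$$

The variable $k$ counts the steps in the least favorable calibration curve. Against a very weak control, a single step at an unknown scale is worst. Against a stronger control, the worst curve has about $s/x_*$ steps, each too faint for the control to locate. This is why the exponent in (5) stays at $b\approx1.26$ as $s$ grows.

The two minima also agree when $s$ is a multiple of $x_*$, and their ratio never exceeds $1.074$. Indeed, for $s>x_*$ some integer $k$ puts $s/k$ in $[\log3,2\log3]$, where $(e^x-1)/x^2\le2/(\log 3)^2$.

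### 3.2. The strength needed to match the oracle

**Proposition 3.** *As $p\to0$, we have $\mathcal E(p,s)\to1$ if and only if $s/\log(1/p)\to\infty$.*

A control can therefore be overwhelmingly significant, in the sense that $s\to\infty$, and still leave the guaranteed efficiency near zero.

### 3.3. Comparison with arbitrary tests

Criterion (3) concerns power near the null. Away from the null, a test might gain by learning its weights from $\boldsymbol Y$ as well, as EM does. For moderately strong controls, there is no such gain in the worst case.

**Proposition 4.** *Let $p\to0$ with $\sqrt{\log(1/p)}\ll s\ll\log(1/p)$. Consider the alternatives $\mu=\rho/(\sqrt n\|\pi\|)$, where $\rho\{\kappa s/\log(1/p)\}^{1/2}\to d\in(0,\infty)$. Then*
$$
\sup_{(\phi_n)}\ \inf_{(2)}\ \liminf_{n\to\infty}\mathbb E[\phi_n]\ \longrightarrow\ \Phi(d-z_{1-\alpha}).
$$
*The supremum is over all test sequences with asymptotic level $\alpha$ at each model satisfying (2). The weights (5) attain the limit.*

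## 4. Numerical illustration

Table 1 evaluates Proposition 1. It also shows the weights $w(u)=1-u$, obtained by simply replacing the proxies with their ranks. Taking $\pi$ constant or $\pi=\mathbf 1_{[0,p]}$ bounds their worst-case efficiency by $\min\{3/4,\,3p(1-p/2)^2\}$. All entries come from formulas, and no simulation is involved.

| $p$ | 0.5 | 0.3 | 0.1 | 0.03 | 0.01 |
|---|---|---|---|---|---|
| Unweighted | 0.500 | 0.300 | 0.100 | 0.030 | 0.010 |
| Linear ranks (upper bound) | 0.750 | 0.651 | 0.271 | 0.088 | 0.030 |
| Maximin weights $w_p$ | 0.851 | 0.763 | 0.613 | 0.488 | 0.403 |

*Table 1. Worst-case efficiency relative to the oracle, without a control.*

## 5. Discussion

Our first question has an exact answer for every $p$. The ordering of the proxies alone secures most of the oracle's efficiency at moderate prevalence, so we suggest the weights (4) when that ordering is credible. For the second question, the relevant scale of control strength is $\log(1/p)$. Below that scale, guaranteed efficiency eventually grows linearly in $s$, with slope $\kappa/\log(1/p)$.

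Some cases remain open. Proposition 2 leaves a gap of up to 7.4% for bounded $s>x_*$, and we have not identified the limit when $s\asymp\log(1/p)$. Outside the range of Proposition 4, our optimality claims concern criterion (3), and nonlinear tests may do better at higher power. Finally, Propositions 2–4 are limits in $\log(1/p)$ and should not be used as numerical approximations at moderate $p$.

## References

Abdalla, P., Paouris, G., Vershynin, R., 2026. On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Abelson, R.P., Tukey, J.W., 1963. Efficient utilization of non-numerical information in quantitative analysis: general theory and the case of simple order. Ann. Math. Statist. 34, 1347–1369.

Andrews, D.W.K., Ploberger, W., 1994. Optimal tests when a nuisance parameter is present only under the alternative. Econometrica 62, 1383–1414.

Coussens, S., Spiess, J., 2021. Improving inference from simple instruments through compliance estimation. arXiv:2108.03726.

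Darling, D.A., Erdős, P., 1956. A limit theorem for the maximum of normalized sums of independent random variables. Duke Math. J. 23, 143–155.

Deutsch, L., Katsevich, E., 2025. Location tests with noisy proxies for latent variables. arXiv:2507.19696.

Gastwirth, J.L., 1966. On robust procedures. J. Amer. Statist. Assoc. 61, 929–948.

Gebelein, H., 1941. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. Z. Angew. Math. Mech. 21, 364–379.

Ingster, Yu.I., Suslina, I.A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer.

Joffe, M.M., Brensinger, C., 2003. Weighting in instrumental variables and G-estimation. Stat. Med. 22, 1285–1303.

Nelson, E., 1973. The free Markoff field. J. Funct. Anal. 12, 211–227.

Staiger, D., Stock, J.H., 1997. Instrumental variables regression with weak instruments. Econometrica 65, 557–586.

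van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press.

Wei, Y., Wainwright, M.J., Guntuboyina, A., 2019. The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. Ann. Statist. 47, 994–1024.

## Appendix A. Proofs

Let $\Theta_p$ be the set of nonnegative nonincreasing $\theta$ with $\|\theta\|=1$ and $p\sup\theta\le\int\theta$. These are exactly the functions $\pi/\|\pi\|$ allowed by (2). To realize a given $\theta$, take $\gamma$ uniform and $\pi=\theta/\sup\theta$.

The limit experiment consists of
$$
X(u)=\rho\int_0^u\theta+B(u),\qquad X'(u)=\sqrt s\int_0^u\theta+B'(u), \tag{A.1}
$$
where $B$ and $B'$ are independent Brownian motions. For a random $\theta$, put
$$\beta(\theta)=\sup_{\|v(\cdot)\|\le1}\mathbb E\langle v(X'),\theta\rangle=\mathbb E\,\big\|\mathbb E[\theta\mid X']\big\| .$$
Gaussian shifts at distance $\Delta$ differ by at most $\Delta/2$ in total variation. So if $\|\theta\|=1$, any coupling satisfies
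$$
|\beta(\theta)-\beta(\tilde\theta)|\le(1+\sqrt s)\,\mathbb E\|\theta-\tilde\theta\|. \tag{A.2}
$$

The following lemma connects (1) with (A.1). All lemmas are proved in Section A.5.

**Lemma 1.** *Fix $p$ and $s$.*

*(a) For every random $\theta\in\Theta_p$, we have $\mathcal E(p,s)\le\beta(\theta)^2$. This remains true if weight vectors of length less than one are allowed.*

*(b) Let $v$ map paths continuously, in the supremum norm, into $L^2[0,1]$, with $v(X')\ne0$ almost surely. Apply $v$ to $X_n'(u)=n^{-1/2}\sum_{i\le nu}Y'_{[i]}$ and form rank weights. With $\theta=\pi/\|\pi\|$,*
$$\frac{\sum_iw_iZ_i}{\sqrt n\|\pi\|}\ \xrightarrow{d}\ \frac{\langle v(X'),\theta\rangle}{\|v(X')\|},$$
*and the expectations converge.*

We have $\langle\chi_t,\chi_r\rangle=c(t-r)$, where $c(t)=e^{-|t|/2}$. Since $\int_{\mathbb R}c=4$, Young's inequality and duality give
$$
\Big\|\int h(t)\chi_t\,dt\Big\|^2\le4\int h^2,\qquad \int\langle g,\chi_t\rangle^2dt\le4\|g\|^2. \tag{A.3}
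$$
The Gaussian process $V_0(t)=e^{t/2}B'(e^{-t})$ has covariance $c(t-r)$. Put $\Lambda_t=e^{bV_0(t)-b^2/2}$, so that $\mathbb E\Lambda_t\Lambda_r=e^{b^2c(t-r)}$. Define
$$
A=A(b)=\int_{\mathbb R}c(t)e^{b^2c(t)}dt=\frac{4(e^{b^2}-1)}{b^2},\qquad A(0)=4.
$$
The parameter $b$ stays bounded in every argument below.

### A.1. Proof of Proposition 1

Write $w=w_p$.

#### A.1.1. The weight function

**Claim:** $w$ is positive and nonincreasing, and $\|w\|^2=C(p)$.

**Proof:** Let $r(u)$ be the square root in the first branch of (4). It is concave, being the geometric mean of two positive affine functions. Direct calculation gives $r(0)=p$, $r(p)=(1-p)\sqrt p$, and
$$
w(0)=\frac{1+p}{2p},\qquad w(p-)=\frac{1+3\sqrt p}{2\sqrt p(1+\sqrt p)}>\frac1{2\sqrt p}=w(p+).
$$
Thus $W$ is continuous, concave and increasing, with $W(0)=0$. Moreover,
$$
r'(u)^2=\frac{(1-p)^2}{4}\Big\{\frac{1-2p}{p^2+(1-2p)u}+\frac1{1-u}\Big\}-(1-2p).
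$$
Hence
$$
\int_0^pw^2=\frac{\int_0^p(r'+1)^2}{(1-p)^2}=\frac14\log\frac1p+\frac{2\sqrt p}{1+\sqrt p}.
$$
Adding $\int_p^1w^2=\frac14\log(1/p)$ proves the claim. ∎

#### A.1.2. The guarantee

**Claim:** $\langle w,\pi\rangle\ge\|\pi\|$ under (2).

**Proof:** By homogeneity, we may scale $\pi$ down until $\int\pi=p$. Then $\pi(u)=\mathbb P[J>u]$ almost everywhere, for a random variable $J\in[0,1]$ with mean $p$. The law of $J$ is a mixture of laws with mean $p$ and at most two support points.

The map $\pi\mapsto\langle w,\pi\rangle-\|\pi\|$ is concave, so it suffices to treat these laws. The point mass at $p$ gives equality. A law on $\{u,v\}$ with $u<p<v$ gives a positive multiple of
$$f_{u,v}=(v-p)\mathbf 1_{[0,u]}+(p-u)\mathbf 1_{[0,v]}.$$
Using $W(v)=\sqrt v$, we find $\langle w,f_{u,v}\rangle^2-\|f_{u,v}\|^2=(v-p)q(v)$, where
$$
q(v)=(v-p)\{W(u)^2-u\}+2(p-u)\{W(u)\sqrt v-u\}.
$$
The function $q$ is concave. We have $q(1)=0$ because $\langle w,f_{u,1}\rangle=r(u)=\|f_{u,1}\|$. We have $q(p)\ge0$ because concavity of $W$ gives $W(u)\ge u/\sqrt p$. Therefore $q\ge0$ on $[p,1]$. ∎

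By Lemma 1(b), the efficiency of $w$ is at least $1/C(p)$.

#### A.1.3. Optimality

**Claim:** Some random $\theta\in\Theta_p$ has mean $w/C(p)$.

**Proof:** Let $\lambda=-dw$, so that $w=\frac12+\int_{(0,1)}\mathbf 1_{[0,u]}\lambda(du)$. We have
$$\int_{(0,p)}(p-u)\lambda(du)=pw(0)-W(p)=\tfrac12(1-\sqrt p)^2.$$
It follows that
$$
w=\frac{\sqrt p}{1+\sqrt p}\,\mathbf 1_{[0,1]}+\int_{(0,p)}\frac{f_{u,1}}{1-p}\,\lambda(du)+\int_{[p,1)}\mathbf 1_{[0,u]}\,\lambda(du).
$$
Each function $f$ in this nonnegative mixture satisfies $f/\|f\|\in\Theta_p$ and $\langle w,f\rangle=\|f\|$. Thus $w=\int\theta\,m(d\theta)$ for a measure $m$ on $\Theta_p$ concentrated where $\langle w,\theta\rangle=1$. Taking the inner product with $w$ shows that $m$ has mass $C(p)$. Draw $\theta$ from $m/C(p)$. ∎

Lemma 1(a) now gives $\mathcal E(p,0)\le\|w\|^2/C(p)^2=1/C(p)$. For uniqueness, any unit function $v$ satisfies
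$$\inf_{\theta\in\Theta_p}\langle v,\theta\rangle\le\langle v,w\rangle/C(p)\le C(p)^{-1/2},$$
and the last inequality is strict unless $v=w/\|w\|$. ∎

### A.2. Proof of Proposition 2

#### A.2.1. Lower bound

The real minimizer of $K(s,\cdot)$ is $k=\max(1,s/x_*)$, and $b^2=s/k$ in (5). Since $kA=4K(s,k)$, we must show that $\mathrm{eff}\ge(1-o(1))kA/L$ uniformly over $\Theta_p$.

By Lemma 1(b), we may work in (A.1), along an arbitrary sequence of $\theta\in\Theta_p$. Put $g=\sqrt k\,\theta$ and $G(t)=\langle g,\chi_t\rangle$. Then $V=V_0+bG$ and $0\le G\le\sqrt k$. Define
$$
f_0(y)=\begin{cases}ye^{b^2y},&0\le y\le1,\\ e^{b^2}y^2,&1<y\le\sqrt k.\end{cases}
$$
The second case arises only when $b^2=x_*$. The following deterministic inequality supplies the constant.

**Lemma 2.** $\displaystyle\int_{[0,L]} f_0(G)\,d\tau\ge Ak$.

*The denominator.* The function $\Psi$ is $bT$-Lipschitz. By (A.3),
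$$
\mathbb E\int_0^L\{\Psi(V(t))-\Lambda_t\}^2dt\le8b^4T^2k+2L\,\mathbb E[\Lambda_0^2;\Lambda_0>T]=o(L).
$$
The atoms of $\tau$ contribute norm $O_P(1+T\sqrt k)=o_P(\sqrt L)$ to $\hat w$. Applying (A.3) again,
$$\Big\|\hat w-\int_0^L\Lambda_t\chi_t\,dt\Big\|=o_P(\sqrt L).$$

The squared norm of this integral is $\iint c(t-r)\Lambda_t\Lambda_r\,dt\,dr$, which has mean $(1+o(1))AL$. Its variance is $O(L)$, because
$$\mathrm{Cov}(\Lambda_{t_1}\Lambda_{t_2},\Lambda_{t_3}\Lambda_{t_4})=O\Big(\sum_{i\le2<j}c(t_i-t_j)\Big).$$
Hence
$$
\|\hat w\|^2=(1+o_P(1))AL. \tag{A.4}
$$

*The numerator.* Write
$$S=\langle\hat w,g\rangle=\int f(G(t))\,\xi_t\,\tau(dt),$$
where $f(y)=y\,\mathbb E\Psi(V_0(0)+by)$ and $\xi_t=\Psi(V(t))/\mathbb E\Psi(V(t))$. Since $\log\Psi$ is $b$-Lipschitz, uniformly in $t$,
$$
\mathbb E\xi_t=1,\qquad \mathbb E\xi_t^2+\mathbb E\xi_t^{-1}=O(1). \tag{A.5}
$$

On bounded sets of $y>0$, the ratio $f(y)/(ye^{b^2y})$ tends to one uniformly. Also $ye^{b^2y}\ge f_0(y)$, because $x_*>1$. When $b^2=x_*$, the bound $f(y)\ge\frac12y\Psi(by)$ shows that
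$$
f(y)/y^2\to\infty\quad\text{as }y,T\to\infty. \tag{A.6}
$$
Indeed, $\Psi$ is nondecreasing in $T$, and $\Psi(by)/y\to b^2T$ for each fixed $T$. Together, these facts give
$$
f\ge(1-o(1))f_0\quad\text{uniformly on }[0,\sqrt k]. \tag{A.7}
$$
Lemma 2 therefore yields $\mathbb ES\ge(1-o(1))Ak$.

*The ratio.* By (A.5) and Minkowski's inequality, $(\mathbb ES^2)^{1/2}=O(\mathbb ES)$. Events of vanishing probability thus contribute $o(\mathbb ES)$ to $\mathbb ES$. Since $S\ge0$, (A.4) gives
$$
\mathbb E\frac{\langle\hat w,\theta\rangle}{\|\hat w\|}\ge(1-o(1))\frac{Ak}{\sqrt k\sqrt{AL}}=(1-o(1))\sqrt{\frac{kA}{L}} .\qquad∎
$$

#### A.2.2. Upper bound

We use a prior with $k$ widely separated steps.

**Lemma 3.** *Let $k=o(L)$ be a positive integer. There are intervals $I_1,\dots,I_k$ of common length $\ell\sim L/k$, and a number $\varepsilon=O(\ell^{-2})$, with the following properties. Draw $t_j$ independently and uniformly from $I_j$, and put $g=\sum_j\chi_{t_j}$ and $\sigma^2=\mathbb E\|g\|^2$.*

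*(i) If $v_j\in\mathcal H_j=\overline{\mathrm{span}}\{\chi_t:t\in I_j\}$, then $\|\sum_j v_j\|^2\le(1+\varepsilon)\sum_j\|v_j\|^2$. Also $k\le\sigma^2\le(1+\varepsilon)k$.*

*(ii) Some random $\theta\in\Theta_p$ satisfies $\mathbb E\|\theta-g/\sigma\|=O(\ell^{-2}k^{-1/2})$.*

*(iii) For any $m\ge0$, a white noise observation of $mg/\sigma$ can be simulated from $k$ independent white noise observations of $m\sqrt{1+\varepsilon}\,\chi_{t_j}/\sigma$, without knowing the $t_j$.*

Now let $k$ be an integer minimizer of $K(s,\cdot)$. Convexity of $(e^x-1)/x^2$ gives $k\le1+s/x_*=o(L)$ and $s/k\le2x_*$. Set $b^2=s(1+\varepsilon)/\sigma^2=s/k+o(1)$, and let $X_j'$ be independent observations of $b\chi_{t_j}$. By (iii), (i) and Jensen's inequality,
$$
\beta(g/\sigma)^2\le(1+\varepsilon)\,\mathbb E\big\|\mathbb E[\chi_{t_1}\mid X_1']\big\|^2=(1+\varepsilon)\,\mathbb E_Q\big[\|H\|^2/D\big].
$$
Here $Q$ is the law of pure noise, and
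$$H=\frac1\ell\int_{I_1}\Lambda_t\chi_t\,dt,\qquad D=\frac1\ell\int_{I_1}\Lambda_t\,dt.$$

Under $Q$, the variable $D$ has mean one and variance $O(1/\ell)$. Jensen's inequality gives $\mathbb E_QD^{-j}\le\mathbb E\Lambda_0^{-j}$. Consequently,
$$
\mathbb E_QD^{-j}=O(1)\ \text{ for each fixed }j\geq1,\qquad \mathbb E_Q(D^{-1}-1)^2\to0. \tag{A.8}
$$
We have $\mathbb E_Q\|H\|^2\le A/\ell$. By (A.3), $\|H\|^2\le4\ell^{-2}\int_{I_1}\Lambda_t^2dt$, so $(\mathbb E_Q\|H\|^4)^{1/2}=O(1/\ell)$. Cauchy–Schwarz and (A.8) now give $\beta(g/\sigma)^2\le(1+o(1))A/\ell$.

By (ii) and (A.2), replacing $g/\sigma$ with $\theta$ changes $\beta$ by $O(\ell^{-2})=o(\ell^{-1/2})$. Lemma 1(a) concludes:
$$\mathcal E(p,s)\le(1+o(1))\frac A\ell=(1+o(1))\frac{4K(s,k)}L.\qquad∎$$

### A.3. Proof of Proposition 3

#### A.3.1. Sufficiency

Fix $\eta\in(0,1)$. Cut $[0,1]$ at the points $(1-\eta)^j$, stopping at the first one below $\eta p^2$. This gives $O_\eta(L)$ cells. Let $P$ be the projection onto functions constant on each cell.

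For $\theta\in\Theta_p$ we have $\sup\theta\le1/p$, so the cell containing zero carries at most $\eta$ of $\|\theta\|^2$. On every other cell, $\theta$ is bounded by its average over the neighboring cell to the left, which is at least $1-\eta$ times as long. Therefore $\|P\theta\|^2\ge(1-\eta)^2$.

On each cell, let $v$ equal the increment of $X'$ divided by the cell's length. Then $v$ is $\sqrt sP\theta$ plus noise of expected squared norm $O_\eta(L)=o(s)$. Hence $\mathbb E[\langle v,\theta\rangle/\|v\|]\ge1-\eta-o(1)$, uniformly in $\theta$. Apply Lemma 1(b) and let $\eta\to0$. ∎

#### A.3.2. Necessity

Suppose that $s=O(L)$ along a subsequence. Let $k=\lfloor\log_2(1/p)\rfloor$ and $E_j=(2^{-j},2^{1-j}]$. Let $h_j$ equal $1$ on the left half of $E_j$, $-1$ on its right half, and zero elsewhere. With independent uniform signs $\varsigma_j$, put
$$
g=2^{(k+1)/2}\mathbf 1_{[0,2^{-k}]}+\sum_{j=1}^k2^{j/2}\big(\mathbf 1_{E_j}+\varsigma_jh_j/6\big).
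$$
This function is nonincreasing because $5\sqrt2>7$. It satisfies $1\le g\le1/p$ and $\|g\|^2=(37k+72)/36$. Thus $\theta=g/\|g\|\in\Theta_p$.

In (A.1), the signs are observed in independent standard normal noise with squared amplitude $s/(37k+72)=O(1)$. Each sign therefore has expected posterior variance at least some $c_0>0$. It follows that
$$
\beta(\theta)^2\le1-\mathbb E\big\|\theta-\mathbb E[\theta\mid X']\big\|^2\le1-\frac{c_0k}{37k+72}.
$$
By Lemma 1(a), $\mathcal E(p,s)$ stays away from one along the subsequence. ∎

### A.4. Proof of Proposition 4

#### A.4.1. Power of the learned weights

Use the notation of A.2.1. Now $k=s/x_*\to\infty$ and $\rho^2kA/L\to d^2$. By Lemma 1(b), the power converges as $n\to\infty$ to
$$\mathbb E\,\Phi\Big(\frac{\rho S}{\sqrt k\,\|\hat w\|}-z_{1-\alpha}\Big).$$
In view of (A.4), it suffices to show $S\ge(1-o_P(1))Ak$. Put $M=\max_{[0,L]}G$. Passing to subsequences leaves two cases.

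*Case 1: $M^2=o(k)$.* Gebelein's (1941) inequality states that square-integrable functions of two jointly normal variables have absolute correlation at most that of the variables. Thus $|\mathrm{Cov}(\xi_t,\xi_r)|=O(c(t-r))$. The variable $\int f_0(G)\xi\,d\tau$ has mean $m\ge Ak$ and variance $O(f_0(M)m)=o(m^2)$. Chebyshev's inequality and (A.7) give the result.

*Case 2: $M^2\ge\eta k$ for a fixed $\eta>0$.* Since $\log G$ is $\frac12$-Lipschitz (see the proof of Lemma 2), we have $G\ge e^{-1/2}M$ on a unit interval $I\subset[0,L]$. By (A.6), $\min_If(G)/k\to\infty$. By Jensen's inequality and (A.5), $\mathbb E(\int_I\xi_t\,dt)^{-1}=O(1)$. Hence $S/k\to\infty$ in probability. ∎

#### A.4.2. Upper bound for all tests

*Reduction.* For fixed $p$, the submodels with uniform proxies converge to the experiment (A.1), by (A.9) below. Theorem 15.1 of van der Vaart (1998) states that a pointwise limit of power functions, in experiments converging to a dominated experiment, is a power function in the limit experiment.

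Apply this along a diagonal subsequence on a countable dense subset of $\Theta_p$, and extend by continuity in total variation. It then suffices to bound the worst-case power of level-$\alpha$ tests in (A.1).

Use the prior of A.2.2 under both hypotheses, so that $k\sim s/x_*$. Since $\rho^2+s=O(k)$, Lemma 3(ii) lets us replace $\theta$ with $g/\sigma$ at a cost of $o(1)$ in level and power. By Lemma 3(iii), we may also give the test independent observations of $a\chi_{t_j}$ and $b\chi_{t_j}$ for each $j$, with the first signal absent under the null. Here
$$a^2=\frac{\rho^2(1+\varepsilon)}{\sigma^2}\asymp\frac{L}{s^2}\to0,\qquad b^2\to x_*.$$

*The likelihood ratio.* The ratio of the two mixtures is $\prod_j(1+\zeta_j)$, with independent and identically distributed factors. The first block has null density $D$ with respect to $Q$, and $\zeta_1=N/D$, where
$$
N=\frac1\ell\int_{I_1}\Lambda_t\big(e^{aU_0(t)-a^2/2}-1\big)dt
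$$
and $U_0$ is an independent copy of $V_0$ under $Q$. We have $\mathbb E_QN=0$ and
$$
\mathbb E_QN^2=\frac1{\ell^2}\iint_{I_1^2} e^{b^2c(t-r)}\big(e^{a^2c(t-r)}-1\big)\,dt\,dr\sim\frac{a^2A}{\ell}\sim\frac{d^2}k .
$$

Nelson's (1973) inequality states that the Gaussian noise operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$. The variable $N$ is the image, under this operator, of the same expression with $(a,b)$ replaced by $(\sqrt3a,\sqrt3b)$. Hence $\mathbb E_QN^4=O(k^{-2})$.

By (A.8) and Hölder's inequality, the null moments satisfy
$$
\mathbb E\zeta_1=0,\qquad k\,\mathbb E\zeta_1^2=k\,\mathbb E_Q\frac{N^2}D\to d^2,\qquad k\,\mathbb E|\zeta_1|^3=k\,\mathbb E_Q\frac{|N|^3}{D^2}\to0 .
$$
Lyapunov's theorem and a Taylor expansion show that the log likelihood ratio is asymptotically normal under the null, with mean $-d^2/2$ and variance $d^2$. The Neyman–Pearson lemma and Le Cam's third lemma bound the average power by $\Phi(d-z_{1-\alpha})+o(1)$. The worst-case power is no larger. ∎

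### A.5. Proofs of supporting lemmas

**Proof of Lemma 1.** (a) By (A.2), we may assume that the prior has finite support. Realize each support point with uniform $\gamma$. Relative to $\mu=\mu'=0$, one observation has likelihood ratio
$$1+\pi(R)\big\{e^{\mu Y+\mu'Y'-(\mu^2+\mu'^2)/2}-1\big\}.$$
For $\mu=\rho/(\sqrt n\|\pi\|)$, a Taylor expansion gives the sample log likelihood ratio
$$
\frac1{\sqrt n}\sum_i\theta(R_i)(\rho Y_i+\sqrt sY_i')-\frac{\rho^2+s}2+o_P(1). \tag{A.9}
$$
These ratios converge jointly to those of (A.1). Taking $\rho=0$, Le Cam's third lemma shows that the posterior probabilities given $(\boldsymbol Y',\boldsymbol\gamma)$ converge in law to those given $X'$.

For each fixed $\pi$, Bayes' formula gives
$$\big|\mathbb E[Z_i\mid\boldsymbol Y',\boldsymbol\gamma]-\pi(R_i)\big|\le\tfrac14|\mu'Y_i'-\mu'^2/2|.$$
Replacing $Z_i$ with $\pi(R_i)$ therefore changes $\mathbb E\sum_iw_iZ_i$ by $O(1)$.

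Let $\bar\theta_n$ be the posterior mean. By Cauchy–Schwarz, the prior average of $\mathbb E\sum_i w_iZ_i/(\sqrt n\|\pi\|)$ is at most
$$\mathbb E\Big(\frac1n\sum_i\bar\theta_n(R_i)^2\Big)^{1/2}+o(1).$$
This tends to $\beta(\theta)$, because the support points are bounded and their empirical Gram matrix converges.

(b) Let $z_n(u)=Z_{[\lceil nu\rceil]}$. By the Glivenko–Cantelli theorem, $\int_0^uz_n\to\int_0^u\pi$ uniformly, almost surely. Since $0\le z_n\le1$, it follows that $z_n\to\pi$ weakly in $L^2$.

The sorted control errors are independent standard normals, independent of $(\boldsymbol Z,\boldsymbol\gamma)$. We may thus realize their scaled partial sums as $B'(\lfloor nu\rfloor/n)$, and then $X_n'\to X'$ uniformly. With $P_n$ denoting averaging over the $n$ equal cells,
$$
\frac{\sum_iw_iZ_i}{\sqrt n}=\frac{\langle v(X_n'),z_n\rangle}{\|P_nv(X_n')\|}\to\frac{\langle v(X'),\pi\rangle}{\|v(X')\|}.
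$$
The left side is bounded by one in absolute value, so the expectations converge. ∎

**Proof of Lemma 2.** Replace $g$ on $[0,p^2]$ with its average there. This leaves $G$ unchanged on $[0,L]$. It reduces $\|g\|^2$ by at most $p^2\sup g^2\le(\int g)^2=G(0)^2$.

The new function equals $\int\chi_t\,\nu(dt)$ for a finite nonnegative measure $\nu$ on $[0,L]$. Extend $G$ to $\mathbb R$ as $c*\nu$. Then
$$
\int G\,d\nu\ge k-G(0)^2,\qquad |G'|\le G/2,\qquad \nu=G/4-G'',
$$
where the last identity holds in the sense of distributions.

Define $h(y)=4\int_0^1e^{b^2yr}dr$ for $y\le1$, and $h(y)=Ay$ for $1<y\le\sqrt k$. This function is nondecreasing and has three further properties.

- We have $h(y)\ge Ay$, because $(e^x-1)/x^2$ decreases on $(0,x_*]$.
- It is continuously differentiable, with $\frac14\{yh(y)+y^2h'(y)\}=f_0(y)$. For the second branch, this uses $A=2e^{x_*}$, which is the first-order condition defining $x_*$.
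- Consequently, $Ay^2\le yh(y)\le4f_0(y)$.

Integration by parts gives
$$
A\int G\,d\nu\le\int h(G)\,d\nu=\int_{\mathbb R}\Big\{\frac14Gh(G)+h'(G)G'^2\Big\}dt\le\int_{\mathbb R}f_0(G)\,dt .
$$
The boundary terms vanish because $G$ and $G'$ decay exponentially.

For $t<0$ we have $G(t)=G(0)e^{t/2}$, and $f_0(y)/y$ is nondecreasing. The integral over $t<0$ is therefore at most $2f_0(G(0))$. Likewise, the integral over $t>L$ is at most $2f_0(G(L))$. Since $AG(0)^2\le4f_0(G(0))$,
$$Ak\le\int_0^Lf_0(G)\,dt+6f_0(G(0))+2f_0(G(L))\le\int f_0(G)\,d\tau.\qquad∎$$

**Proof of Lemma 3.** Place $k$ intervals of length
$$\ell=\frac{L-4\log L}k-4\log\frac Lk$$
in $[0,L-4\log L]$, separated by gaps of length $4\log(L/k)$. Put $\varepsilon=2\sum_{j\ge1}(k/L)^{2j}$.

(i) Let $i<j$, and let $r_0\in I_i$ and $t_0\in I_j$ be the facing endpoints. For $r\in I_i$ and $t\in I_j$, we have $c(t-r)=c(r_0-r)c(t_0-r_0)c(t-t_0)$. By linearity,
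$$\langle v_i,v_j\rangle=\langle v_i,\chi_{r_0}\rangle\, c(t_0-r_0)\,\langle\chi_{t_0},v_j\rangle.$$
Thus $|\langle v_i,v_j\rangle|\le(k/L)^{2(j-i)}\|v_i\|\|v_j\|$, and summing proves the inequality. All cross terms in $\|g\|^2$ are positive, so $k\le\|g\|^2\le(1+\varepsilon)k$.

(ii) We have $\sup g\le k/(pL^2)$. Put $\delta=2k/L^2=O(\ell^{-2})$. For $p\le1/2$,
$$p\sup(g+\delta)\le\delta\le\int(g+\delta),$$
so $\theta=(g+\delta)/\|g+\delta\|$ belongs to $\Theta_p$.

Changing one $t_j$ changes $\|g\|^2$ by at most $2\varepsilon$. The Efron–Stein inequality gives $\mathrm{Var}(\|g\|^2)\le2k\varepsilon^2$. Since $\|g\|+\sigma\ge2\sqrt k$, it follows that $\mathbb E\big|\|g\|-\sigma\big|\le\varepsilon$. Finally,
$$\|\sigma\theta-g\|\le\big|\sigma-\|g\|\big|+2\delta,$$
and dividing by $\sigma\ge\sqrt k$ proves (ii).

(iii) Let $P_j$ be the projection onto $\mathcal H_j$. By (i), the map
$$\Sigma(v_1,\dots,v_k)=(1+\varepsilon)^{-1/2}\sum_jP_jv_j$$
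is a contraction. Apply $\Sigma$ to the $k$ observations and add independent centered Gaussian noise with covariance $I-\Sigma\Sigma^*$. The result has mean $mg/\sigma$ and identity covariance. ∎
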